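# Kernel Smoothness Thresholds for the Local Stability of Flocks that Learn Their Drag Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flock in steady travel never returns to the places where it collected its data. We ask whether online Gaussian process (GP) compensation can destabilize such a flock when the unknown force is a drag, which would be harmless if left alone. The agents are double integrators on an infinitesimally and minimally rigid framework. The drag depends only on velocity, vanishes at a common cruising velocity, and has a symmetric negative definite Jacobian there. The GPs take position and velocity as inputs and use exact, sufficiently frequent samples. For Matérn kernels of smoothness $\nu$, we give a necessary and sufficient condition for local exponential stability under every choice of hyperparameters. If $\nu\le1/2$, it holds for every drag. If $1/2<\nu\le5/2$, it holds for weak drag and fails for strong drag. If $\nu>5/2$, it fails for every drag, however weak. The last conclusion extends to all nonnegative, exponentially decaying radial kernels with more than $5/2$ mean-square derivatives, including the squared exponential.

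## I. Introduction

Flocking controllers move a group of robots over long distances at a common velocity and in a prescribed shape. For double integrators on a rigid framework, velocity alignment together with distance potentials achieves this locally and exponentially fast [2], [3]. To handle unknown forces, Gamonal, Beckers, Pappas and Colombo [1] let each agent train a GP on its own positions and velocities and subtract the prediction from its input.

The guarantee stated in [1] is an ultimate bound in terms of the model error on a compact set. Related results for formations and consensus have the same form [4]–[6]. Dai et al. [6] point out that consensus agents need not remain in that set, and anchor them with an auxiliary system. A travelling flock, however, is meant to leave every compact set. If it stops collecting data, its predictions fade to the prior mean. If it continues, it extrapolates forever from its recent past, and the regression becomes a dynamic element of the feedback loop.

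This article asks which kernels can be placed in that loop safely. We take the unknown force to be a drag, so that the agents flock both when the force is ignored and when it is cancelled exactly. We call a kernel *safe* if, with exact data and fast sampling, the cruise is locally exponentially stable for all length scales and noise parameters. Theorem 1 reduces the sampled nonlinear system, with its growing data set, to a characteristic equation. Theorem 2 characterizes safety for Matérn kernels. Theorems 3 and 4 then give the following classification, for every infinitesimally and minimally rigid framework.

| Kernel | Weak drag | Strong drag |
|---|---|---|
| Matérn, $\nu\le1/2$ | safe | safe |
| Matérn, $1/2<\nu\le5/2$ | safe | unsafe |
| Matérn, $\nu>5/2$; squared exponential | unsafe | unsafe |

Several ingredients are classical. GP regression in time is a form of Kalman filtering [7], and the steady-state filter in white noise is given by spectral factorization [8]. Särkkä, Álvarez and Lawrence [9] use GP filters for control, but their unknown force is exogenous, so the loop studied here does not arise. Our limiting filter acts as a disturbance observer, and such observers are known to have robustness limits that depend on the filter [10]. We also use Bode's phase formula [11], the Butterworth limit of low-noise filters [12], and the link between passivity and coupled stability [13], which underlies the threshold $1/2$. To our knowledge, the reduction for a GP with state inputs, the exact criterion and the classification are new.

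Section II recalls rigid flocks, and Section III describes the learning model. Section IV proves the stability results. Section V works out examples.

**Notation.** We write $\mathrm i$ for the imaginary unit, $\dagger$ for the conjugate transpose, and $*$ for convolution. The two-sided Laplace transform is $\hat f(s)=\int f(t)e^{-st}dt$. The constant $C$ may change between occurrences.

## II. Agents in a Rigid Flock

Consider $n\ge d+1$ agents with positions $q_i$ and velocities $v_i$ in $\mathbb R^d$, $d\in\{2,3\}$. They interact over a connected undirected graph with edge set $\mathcal E$. Its Laplacian $L$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_n$, and $\mathcal L=L\otimes I_d$.

The vector $\boldsymbol e(q)$ collects the errors $\|q_i-q_j\|^2-d_{ij}^2$ over the edges. The rigidity matrix $R(q)=\frac12\partial\boldsymbol e/\partial q$ is linear in $q$ and invariant under translations.

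**Assumption 1.** The desired configuration $q^*$ satisfies $\boldsymbol e(q^*)=0$ and is infinitesimally and minimally rigid.

Thus $R_*=R(q^*)$ has full row rank, and its kernel consists of the infinitesimal translations and rotations. Put
$$H=2R_*^\top R_*,\qquad Z(s)=sI+\mathcal L+H/s .$$
Let $\mathcal T$ be the space of translations and $P$ the orthogonal projection onto it. Both $\mathcal T$ and $\mathcal T^\perp$ are invariant under $Z(s)$. For $\operatorname{Re}s\ge0$, $s\neq0$,
$$Z(s)|_{\mathcal T}=sI,\qquad \operatorname{Re}\delta^\dagger Z(s)\delta\ge\lambda_2\|\delta\|^2\quad(\delta\in\mathcal T^\perp).\tag{1}$$
In particular, $Z(s)$ is invertible there.

## III. Modeling a Cruising Flock with Gaussian Processes

Under the control law of [1], the closed loop is
$$\dot q=v,\qquad \dot v=-\mathcal Lv-R(q)^\top\boldsymbol e(q)+\rho-\mu(t).\tag{2}$$
Here $\rho$ stacks the unknown forces, after any prior estimate has been subtracted, and $\mu$ stacks their predictions.

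**Assumption 2.** Each $\rho_i$ is a $C^1$ function of $v_i$ alone. There is $v^*\ne0$ such that, for all $i$, $\rho_i(v^*)=0$ and $A_i=-D\rho_i(v^*)$ is symmetric positive definite.

Viscous drag in a uniform current is an example. Let $A=\operatorname{diag}(A_1,\dots,A_n)$, with extreme eigenvalues $a_{\min}$ and $a_{\max}$. As in [1], the GP input of agent $i$ is its state $p_i=(q_i,v_i)$.

**Assumption 3.** The kernel is positive semidefinite and has the form
$$k(p,p')=\kappa\Big(\sqrt{\|q-q'\|^2/\ell_q^2+\|v-v'\|^2/\ell_v^2}\Big),$$
where $\kappa$ is continuous, nonnegative and exponentially decaying, with $\kappa(0)=1$.

The spectral density $\Phi(u)=\int_{\mathbb R}\kappa(|r|)e^{-\mathrm iur}dr$ is then even, nonnegative, integrable and real analytic, with $\Phi(0)>0$. The Matérn kernel of smoothness $\nu>0$ has $\Phi\propto(1+u^2)^{-\nu-1/2}$. The squared exponential has $\Phi\propto e^{-u^2/2}$. Both satisfy Assumption 3 [14].

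At the times $t_j=t_0+jh$, $j\ge0$, agent $i$ records $p_i(t_j)$ and the exact value $y_i^j=\rho_i(v_i(t_j))$. Its GP uses the noise parameter $\sigma^2=\varsigma/h$, which keeps the weight of the data per unit time fixed as $h\to0$. The posterior mean at the current state is
$$\mu_i(t)=h\sum_{t_j\le t}W_j\,y_i^j,\qquad W=(\varsigma I+hK)^{-1}\mathbf k,\tag{3}$$
with $K_{jl}=k(p_i(t_j),p_i(t_l))$ and $\mathbf k_j=k(p_i(t_j),p_i(t))$. The *hyperparameters* are $\ell_q,\ell_v,\varsigma>0$. A signal variance can be absorbed into $\varsigma$.

**Remark 1.** Unlike [1], we let data collection continue forever. The agents are not told that the force is independent of position. For Matérn kernels, a smooth drag has finite reproducing kernel Hilbert space norm on each compact set, as assumed in [1], but not on the whole state space.

The *cruise* $q_i=q_i^*+tv^*$, $v_i=v^*$ solves (2)–(3). Define the errors
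$$\tilde q_i=q_i-q_i^*-tv^*,\qquad \xi_i=v_i-v^*,\qquad x=(\boldsymbol e,\xi).$$
The flock cruises during $[t_0,0)$, where $t_0\le0$. At time $0$ it is displaced by an amount $\Delta=\|\tilde q(0)\|+\|\xi(0)\|$. Statements below apply to every maximal solution.

**Definition 1.** For fixed hyperparameters, the cruise is

- *stable* if there are $h_0,\epsilon,C>0$ such that $h\le h_0$, $t_0\le0$ and $\Delta\le\epsilon$ imply $\|x(t)\|\le Ce^{-t/C}\|x(0)\|$ and $\|\tilde q(t)\|\le C\Delta$ for all $t\ge0$;
- *unstable* if there are $h_0,\epsilon,C,T_0>0$ and a unit vector $\xi_0$ such that, for $h\le h_0$, $t_0\le-T_0$ and $0<\Delta<\epsilon$, the displacement $\tilde q(0)=0$, $\xi(0)=\Delta\xi_0$ leads to $\|x\|=\epsilon$ within time $C\log(C/\Delta)$.

The kernel is *safe* if the cruise is stable for all hyperparameters. It is *unsafe* if the cruise is unstable on a nonempty open set of hyperparameters.

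The constants, including $h_0$, may depend on the hyperparameters. Put
$$\tau=\ell_q/\|v^*\|,\qquad \gamma=\tau/\varsigma,\qquad c(t)=\kappa(|t|/\tau).$$
The pair $(\tau,\gamma)$ ranges freely over $(0,\infty)^2$, and $c$ is the kernel seen along the cruise. For $\operatorname{Re}s>0$ define
$$\log S_\gamma(s)=-\frac1{2\pi}\int_{\mathbb R}\frac{\log(1+\gamma\Phi(u))}{s-\mathrm iu}\,du,\qquad S(s)=S_\gamma(\tau s).\tag{4}$$
The next lemma is the classical Wiener filter [8], with the decay estimate that we need.

**Lemma 1.** We have $S=1-\hat w$, where $w$ is real, vanishes on $(-\infty,0)$, and is continuous and exponentially decaying on $[0,\infty)$. It satisfies
$$\varsigma w(t)+\int_0^\infty c(t-t')w(t')\,dt'=c(t),\qquad t\ge0.\tag{5}$$
Moreover, $\log S_\gamma(s)$ extends jointly continuously to $\gamma\ge0$, $\operatorname{Re}s\ge0$. On this set $|S_\gamma|\le1$, $S_\gamma(0)>0$ and $|S_\gamma(\mathrm iu)|^{-2}=1+\gamma\Phi(u)$.

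*Proof.* Since $\hat c(\mathrm i\omega)/\varsigma=\gamma\Phi(\tau\omega)\ge0$, we have $\operatorname{Re}(1+\hat c/\varsigma)\ge1/2$ on some strip $|\operatorname{Re}s|\le\alpha_0$. Together with $\infty$, this strip is the Gelfand spectrum of the convolution algebra $L^1(e^{\alpha_0|t|}dt)$ with a unit adjoined [15]. The holomorphic functional calculus gives a real even $g$ in this algebra with $\hat g=\log(1+\hat c/\varsigma)$.

Split $g=g_++g_-$ into its parts on the two half-lines. Formula (4) says that $S=\exp(-\hat g_+)$. Hence $S=1-\hat w$, with $w$ in the algebra and supported on $[0,\infty)$.

The identity $(1+\hat c/\varsigma)S=\exp(\hat g_-)$, read at positive times, is (5). Equation (5) in turn shows that $w$ is continuous and $O(e^{-\alpha_0t})$. The functional calculus is continuous in $\gamma$, which gives the joint continuity. Finally, $\log S_\gamma$ is real on $[0,\infty)$, and $-\log|S_\gamma|$ is the Poisson integral of $\frac12\log(1+\gamma\Phi)\geq 0$. ∎

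We now show that this filter describes the sampled regression on every path near the cruise, uniformly in time. Set $\xi=0$ at negative times.

**Lemma 2.** Fix the hyperparameters. There are $\alpha,C>0$ such that, for each $\eta>0$, there are $\epsilon_1,h_0,T_0>0$ with the following property. If $h\le h_0$ and $\|\tilde q\|,\|x\|\le\epsilon_1$ on $[0,T]$, then on this interval
$$\begin{bmatrix}\dot{\boldsymbol e}\\ \dot\xi\end{bmatrix}=\begin{bmatrix}2R_*\xi\\-R_*^\top\boldsymbol e-\mathcal L\xi-A(\xi-w*\xi)\end{bmatrix}+N(t).\tag{6}$$
With $X(t)=\sup_{0\le t'\le t}e^{-\alpha(t-t')}\|x(t')\|$, we have $\|\dot x\|+\|N\|\le CX$. Whenever $t-t_0\ge T_0$, we also have $\|N(t)\|\le\eta X(t)$.

*Proof.* Assume $h,\epsilon_1\le1$. Write $o(1)$ for quantities that tend to zero uniformly as $\epsilon_1\to0$, $h\to0$ and $t-t_0\to\infty$.

The argument of $\kappa$ in $k(p_i(t'),p_i(t''))$ is $|t'-t''|/\tau+O(\epsilon_1)$. So this kernel value equals $c(t'-t'')+o(1)$ and is at most $Ce^{-\alpha_0|t'-t''|}$. Here $\alpha_0>0$ is chosen so that also $|w(t)|\le Ce^{-\alpha_0t}$.

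*Step 1: decay of the inverse.* We use the conjugation argument of Combes and Thomas [16]. Let $E=\operatorname{diag}(e^{2\alpha(t-t_j)})$ with $\alpha\le\alpha_0/16$. Bounding row and column sums gives
$$h\|EKE^{-1}-K\|\le Ch\sum_{l\in\mathbb Z}e^{-\alpha_0h|l|}\big(e^{2\alpha h|l|}-1\big)\le C\alpha .$$
Fix $\alpha$ so that this is at most $\varsigma/2$. Since $K\succeq0$, the inverse of $\varsigma I+hEKE^{-1}$ has norm at most $2/\varsigma$.

Suppose that $(\varsigma I+hK)U=F$ with $|F_j|\le fe^{-4\alpha(t-t_j)}$. Then $h\|EU\|^2\le Cf^2$. Applying the Cauchy–Schwarz inequality to each row of $\varsigma EU=EF-h(EKE^{-1})EU$ yields
$$|U_j|\le Cfe^{-2\alpha(t-t_j)}.\tag{7}$$

*Step 2: the weights.* Take $U_j=W_j-w(t-t_j)$. By (3) and (5),
$$F_j=\mathbf k_j-c(t-t_j)+\int_0^\infty c(t-t_j-t')w(t')\,dt'-h\sum_lK_{jl}\,w(t-t_l).$$
Each term is at most $Ce^{-\alpha_0(t-t_j)/2}$ in absolute value. Also $F_j=o(1)$ uniformly in $j$. Indeed, up to $o(1)$, the last sum is a truncated Riemann sum of the integral, whose integrands are equicontinuous and have a common exponential bound.

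The geometric mean of these two estimates gives $|F_j|\le o(1)e^{-4\alpha(t-t_j)}$. Thus (7) holds with an $f$ that is always bounded and is $o(1)$.

*Step 3: the prediction.* The data vanish for $t_j<0$. For $t_j\ge0$,
$$y_i^j=-A_i\xi_i(t_j)+o(1)\|\xi_i(t_j)\|,\qquad \|\xi(t_j)\|\le e^{\alpha(t-t_j)}X(t).$$
Hence $\|\mu\|\le CX$, and so $\|\dot x\|+\|N\|\le CX$. Furthermore,
$$\mu(t)=-Ah\sum_{0\le t_j\le t}w(t-t_j)\xi(t_j)+o(1)X(t).$$
On $[0,t]$, both $\|\xi(t')\|$ and $\|\dot\xi(t')\|$ are at most $Ce^{\alpha(t-t')}X(t)$. This Riemann sum therefore gives $\mu(t)=-A(w*\xi)(t)+o(1)X(t)$. The other contributions to $N$ come from $R(\tilde q)\xi$, $R(\tilde q)^\top\boldsymbol e$ and $\rho+A\xi$, and each is $o(1)\|x\|$. ∎

## IV. Online Learning and Stability of the Cruise

Assumptions 1–3 hold throughout this section.

### A. The Characteristic Equation

Define
$$M(s,z)=\begin{bmatrix}sI&-2R_*\\R_*^\top&sI+\mathcal L+zA\end{bmatrix},\qquad D(s,z)=\det M(s,z).$$
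For $s\ne0$ we have $D(s,z)=s^{|\mathcal E|}\det(Z(s)+zA)$. Two facts will be used:
$$D(0,z)\ne0\quad(z>0),\qquad D(s,1)\ne0\quad(\operatorname{Re}s\ge0).\tag{8}$$
For the first, a null vector $(\boldsymbol e,\xi)$ satisfies $R_*\xi=0$, hence $\xi^\dagger(\mathcal L+zA)\xi=0$. So $\xi=0$, and $\boldsymbol e=0$ by Assumption 1. For the second, when $s\ne0$, the Hermitian part of $Z(s)+A$ is positive definite.

**Theorem 1.** If $D(s,S(s))$ has no zero with $\operatorname{Re}s\ge0$, the cruise is stable. If it has a zero with $\operatorname{Re}s>0$, the cruise is unstable.

*Proof.* We use the resolvent method for Volterra equations [17], while keeping track of the drift $\tilde q$. Abbreviate $M(s)=M(s,S(s))$. The functions $S$ and $S'$ are analytic and bounded on $\operatorname{Re}s\ge-\alpha$. Thus $\det M$ has finitely many zeros there.

Let $\beta>-\alpha$ be such that no zero has real part $\beta$. On the line $\operatorname{Re}s=\beta$, the function $M(s)^{-1}-I/(s+\alpha)$ and its derivative are $O(|s|^{-2})$. Hence $M^{-1}=\hat G$ on this line, with $e^{-\beta t}G(t)\in L^1\cap L^\infty$. If there are no zeros to the right of the line, then $G$ vanishes for $t<0$, by the Paley–Wiener theorem.

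Suppose the hypotheses of Lemma 2 hold on $[0,T]$, and put
$$|x|_T=\sup_{0\le t\le T}e^{-\beta t}\|x(t)\|.$$
Then $X(t)\le e^{\beta t}|x|_T$. By (6), the truncation $x_T=x1_{[0,T]}$ satisfies
$$M(s)\hat x_T(s)=x(0)+\widehat{N1_{[0,T]}}(s)-e^{-sT}x(T)-\hat Y(s),\tag{9}$$
where $Y=(0,A\,w*\xi_T)1_{(T,\infty)}$.

*Stability.* Choose $\beta<0$ with no zeros in $\operatorname{Re}s\ge\beta$. Since $G$ is causal, (9) gives $x=Gx(0)+G*N$ on $[0,T)$.

For $t\le T_0$, Gronwall's inequality bounds $N$ by a multiple of $\|x(0)\|$. For $t\ge T_0$ we have $\|N\|\le\eta X$. Therefore
$$|x|_T\le C'\|x(0)\|+C\eta|x|_T,$$
with $C$ independent of $\eta$. Take $C\eta\le1/2$. Then
$$\|x(t)\|\le2C'e^{\beta t}\|x(0)\|,\qquad \|\tilde q(t)\|\le\|\tilde q(0)\|+2C'\|x(0)\|/|\beta|.$$
For small $\Delta$, neither quantity reaches $\epsilon_1$, so the bounds hold for all time.

*Instability.* Let $s_0$ be a zero and choose $\beta\in(0,\operatorname{Re}s_0)$. Take $\zeta=(\zeta_1,\zeta_2)\ne0$ with $\zeta^\top M(s_0)=0$. Since $s_0\zeta_1=-R_*\zeta_2$, we have $\zeta_2\ne0$. Choose a real unit vector $\xi_0$ with $\zeta_2^\top\xi_0\ne0$.

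Let $t_0\le-T_0$, $\tilde q(0)=0$ and $\xi(0)=\Delta\xi_0$. Suppose that $\|x\|\le\epsilon\le\epsilon_1$ and $\|\tilde q\|\le\epsilon_1$ on $[0,T]$. Then $\|Y(t)\|\le C\epsilon e^{-\alpha_0(t-T)}$. Inverting (9) on the line $\operatorname{Re}s=\beta$ gives
$$|x|_T\le C\big(\Delta+\eta|x|_T+\epsilon e^{-\beta T}\big).$$
Multiplying (9) at $s_0$ by $\zeta^\top$ gives
$$\Delta\le C\big(\eta|x|_T+\epsilon e^{-\beta T}\big).$$
For small $\eta$, these inequalities yield $\Delta\le|x|_T\le C\epsilon e^{-\beta T}$. Hence
$$T\le\beta^{-1}\log(C\epsilon/\Delta),\qquad \|\tilde q(T)\|\le\int_0^T\|x\|\,dt\le C\epsilon/\beta .$$
Choose $\epsilon$ with $C\epsilon/\beta<\epsilon_1$. The solution must leave the region considered within the stated time, and it can do so only by reaching $\|x\|=\epsilon$. ∎

**Remark 2.** Without learning we have $S\equiv1$, and the same proof with (8) shows that the cruise is stable. Also, by Hurwitz's theorem, a zero with $\operatorname{Re}s>0$ persists under small changes of $(\tau,\gamma)$. One such zero therefore makes the kernel unsafe.

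### B. An Exact Criterion for Matérn Kernels

For $0<r<1$, put $\Lambda=r^{-2}-1$ and
$$\Theta_\nu(r)=\frac1{2\pi}\int_0^\infty\log\frac{1+\Lambda e^{(2\nu+1)y}}{1+\Lambda e^{-(2\nu+1)y}}\,\frac{dy}{\sinh y}.\tag{10}$$
We compare two subsets of $\mathbb C$:
$$\mathcal B_\nu=\{re^{\mathrm i\theta}:0<r<1,\ 0<\theta<\Theta_\nu(r)\},\qquad \Gamma=\bigcup_{\omega>0}\operatorname{spec}\big(-A^{-1}Z(\mathrm i\omega)\big).$$
The first depends only on the kernel. The second depends only on the framework and the drag.

**Lemma 3.**

(i) $\Theta_\nu$ is continuous and strictly decreasing, with limits $(2\nu+1)\pi/4$ at $0$ and $0$ at $1$. Thus $\mathcal B_\nu$ is open, and $t\mathcal B_\nu\subset\mathcal B_\nu$ for $0<t\le1$.

(ii) Both $\Theta_\nu(r)$ and the differences $\Theta_\nu(r)-\Theta_\nu(r')$, $r<r'$, increase with $\nu$.

(iii) If $m=\nu+1/2\in\{2,3\}$, then $r^{-1}e^{\mathrm i\Theta_\nu(r)}=B_m(\mathrm i\chi)$, where $\chi=\Lambda^{1/(2m)}$ and
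$$B_2(s)=1+\sqrt2s+s^2,\qquad B_3(s)=1+2s+2s^2+s^3.$$

(iv) For the Matérn kernel and each $\omega>0$, the values of $S(\mathrm i\omega)$ over all hyperparameters form exactly $\mathcal B_\nu$.

*Proof.* As $\Lambda$ runs from $0$ to $\infty$, the logarithm in (10) increases from $0$ to $2(2\nu+1)y$. Since $\int_0^\infty y\,dy/\sinh y=\pi^2/4$, we get (i).

The derivative of that logarithm with respect to $\nu$ is
$$2y\sum_\pm\frac{\Lambda e^{\pm(2\nu+1)y}}{1+\Lambda e^{\pm(2\nu+1)y}}.$$
It is positive and increases with $\Lambda$, which gives (ii).

Bode's formula [11] reads
$$\arg F(\mathrm iu)=\frac1\pi\int_0^\infty\log\frac{|F(\mathrm iue^y)|}{|F(\mathrm iue^{-y})|}\,\frac{dy}{\sinh y}.$$
It holds for real Hurwitz polynomials with $F(0)>0$. The Butterworth polynomials $B_m$ are of this kind and satisfy $|B_m(\mathrm iu)|^2=1+u^{2m}$, so (iii) follows.

The formula also holds for $S_\gamma$, by taking boundary values in (4). Parametrize $(\tau,\gamma)$ by $u=\tau\omega>0$ and $r=|S_\gamma(\mathrm iu)|\in(0,1)$, so that $\gamma=\gamma(r,u)=\Lambda/\Phi(u)$. The phase of $S(\mathrm i\omega)$ is
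$$\theta(r,u)=\frac1{2\pi}\int_0^\infty\log\frac{1+\Lambda Q_u(-y)}{1+\Lambda Q_u(y)}\,\frac{dy}{\sinh y},\qquad Q_u(y)=\Big(\frac{1+u^2}{1+u^2e^{2y}}\Big)^{\nu+1/2}.$$
Fix $y>0$ and let $u$ run from $0$ to $\infty$. Then $Q_u(y)$ decreases from $1$ to $e^{-(2\nu+1)y}$, and $Q_u(-y)$ increases from $1$ to $e^{(2\nu+1)y}$. So $\theta(r,\cdot)$ increases strictly and continuously from $0$ to $\Theta_\nu(r)$. This proves (iv). ∎

**Theorem 2.** The Matérn kernel of smoothness $\nu$ is safe if $\Gamma\cap\mathcal B_\nu=\emptyset$, and unsafe otherwise.

*Proof.* Suppose the sets are disjoint, and fix $\tau$. By Lemma 3(iv), conjugate symmetry and (8), the function $D(s,S_\gamma(\tau s))$ has no zero on the imaginary axis for any $\gamma\ge0$. Its zeros in the right half-plane lie in a fixed disc, because $|S_\gamma|\le1$. By the argument principle, their number is independent of $\gamma$. It is zero at $\gamma=0$, by (8). Theorem 1 gives safety.

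For the converse we use the Poincaré–Miranda theorem. It states that a continuous map from a rectangle to $\mathbb C$ has a zero if its real part has weakly opposite signs on one pair of opposite sides and its imaginary part does on the other pair.

Let $D(\mathrm i\omega_0,z_0)=0$ with $\omega_0>0$ and $z_0\in\mathcal B_\nu$. Write $\log z_0=\log r_0+\mathrm i\theta_0$ with $\theta_0=\theta(r_0,u_0)$. Since $\theta$ increases strictly in $u$, there is a rectangle $[r_-,r_+]\times[u_-,u_+]$ around $(r_0,u_0)$ on which $\theta(r,u_-)<\theta_0<\theta(r,u_+)$. Consider the map
$$(r,u)\mapsto\log S_{\gamma(r,u)}(us_1/\omega_0)-\log z_1 .$$
It satisfies the sign conditions strictly for $(s_1,z_1)=(\mathrm i\omega_0,z_0)$, and hence for all nearby pairs with $\operatorname{Re}s_1\ge0$.

By continuity of eigenvalues, there is such a pair with $\operatorname{Re}s_1>0$ and $D(s_1,z_1)=0$. A zero of the map gives hyperparameters with $S(s_1)=z_1$. By Remark 2, the kernel is unsafe. ∎

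### C. The Thresholds

For $\nu>1/2$, let $b_\nu=\sup_{z\in\mathcal B_\nu}(-\operatorname{Re}z)$, which is positive. For $\nu>3/2$, let $r_\nu$ solve $\Theta_\nu(r_\nu)=\pi$. Lemma 3(iii) gives
$$b_{3/2}=\frac{\sqrt2-1}2,\qquad b_{5/2}=\max_{t>0}\frac{2t-1}{1+t^3}\approx0.516,\qquad r_{5/2}=\frac13 .$$
With $\bar q^*$ the centroid of $q^*$, put
$$\lambda_{\rm rot}=\frac{\sum_{\mathcal E}d_{ij}^2}{\sum_i\|q_i^*-\bar q^*\|^2}.$$

**Theorem 3.** Consider the Matérn kernel of smoothness $\nu$.

(a) If $\nu\le1/2$, it is safe.

(b) If $1/2<\nu\le5/2$, it is safe when $b_\nu a_{\max}\le\lambda_2$, and unsafe when $b_\nu a_{\min}>\lambda_n$.

(c) If $3/2<\nu\le5/2$, it is also unsafe when $r_\nu a_{\min}>\lambda_{\rm rot}$.

**Remark 3.** For a triangle or tetrahedron with $A=aI$, the two conditions in (b) are complementary. Thus $b_\nu$ is the best constant in both.

*Proof.* We apply Theorem 2. If $Z(\mathrm i\omega)\xi=-zA\xi$ with $\xi\ne0$, then $-\operatorname{Re}z=\xi^\dagger\mathcal L\xi/\xi^\dagger A\xi$. Together with (1), this gives
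$$z\ne0,\qquad -\lambda_n/a_{\min}\le\operatorname{Re}z\le0\qquad(z\in\Gamma).\tag{11}$$
For $\nu\le1/2$, Lemma 3(i) places $\mathcal B_\nu$ in the open first quadrant. This proves (a).

*Safety in (b).* Suppose that $z\in\Gamma\cap\mathcal B_\nu$, with $\xi$ and $\omega$ as above. Let $f=Z(\mathrm i\omega)\xi$, normalized by $f^\dagger A^{-1}f=1$, so that $\|f\|^2\le a_{\max}$. Put $\delta=(I-P)\xi$ and $\zeta=f^\dagger\delta$. Since $\xi=-A^{-1}f/z$, (1) gives
$$-\frac1z=f^\dagger\xi=\zeta-\mathrm i\omega\|P\xi\|^2,\qquad \operatorname{Re}\zeta\ge\lambda_2\|\delta\|^2\ge\frac{\lambda_2}{a_{\max}}|\zeta|^2\ge b_\nu|\zeta|^2.\tag{12}$$

If $\operatorname{Im}z\ge0$, then $0\le\operatorname{Im}(-1/z)\le\operatorname{Im}\zeta$. Hence
$$b_\nu|z|^{-2}\le b_\nu|\zeta|^2\le\operatorname{Re}(-1/z),$$
that is, $-\operatorname{Re}z\ge b_\nu$. This is impossible in the open set $\mathcal B_\nu$.

If $\operatorname{Im}z<0$, then $z=re^{\mathrm i\theta}$ with
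$$\pi<\theta<\Theta_\nu(r)\le\Theta_{5/2}(r)<3\pi/2 .$$
Set $r'=r/\cos(\theta-\pi)$. By (12), $1/r'=\operatorname{Re}\zeta\le1/b_\nu$, so $r'\ge b_\nu$. We obtain a contradiction by showing that $-r'\in\mathcal B_\nu$.

Let $\chi$ correspond to $r$ in Lemma 3(iii) with $m=3$. We have
$$-B_3(\mathrm i\chi)=(2\chi^2-1)+\mathrm i(\chi^3-2\chi).\tag{13}$$
Since $\Theta_{5/2}(r)>\pi$, we have $\chi>\sqrt2$, and
$$1/r'>|\cos\Theta_{5/2}(r)|/r=2\chi^2-1>3 .$$
Thus $r<r'<1/3$, and $r'$ corresponds to some $\chi'\in(\sqrt2,\chi)$.

The real and imaginary parts of (13) are positive and increasing beyond $\sqrt2$. Therefore $\operatorname{Re}\big(B_3(\mathrm i\chi)\overline{B_3(\mathrm i\chi')}\big)\ge|B_3(\mathrm i\chi')|^2$, which says that
$$\cos\big(\Theta_{5/2}(r)-\Theta_{5/2}(r')\big)\ge r/r'=\cos(\theta-\pi).$$
Both angles lie in $(0,\pi/2)$. Lemma 3(ii) now gives $\Theta_\nu(r)-\Theta_\nu(r')\le\theta-\pi$. Hence $\Theta_\nu(r')>\pi$, and $-r'\in\mathcal B_\nu$.

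*Failure of safety in (b).* The eigenvalues of $-A^{-1}Z(\mathrm i\omega)$ can be labelled continuously in the real parameter $\omega$. As $\omega\to0$, this matrix multiplied by $\omega$ tends to $\mathrm iA^{-1}H$. Since $A^{-1}H$ has a positive eigenvalue, some branch $z(\omega)$ has imaginary part tending to $+\infty$. As $\omega\to\infty$, the matrix divided by $\omega$ tends to $-\mathrm iA^{-1}$, so $\operatorname{Im}z(\omega)\to-\infty$.

Choose $z_*\in\mathcal B_\nu$ with $\operatorname{Re}z_*<-\lambda_n/a_{\min}$. By (11), the branch crosses the line $\mathbb Rz_*$ at a point $tz_*$ with $0<t<1$. This point lies in $\mathcal B_\nu$, by Lemma 3(i).

*Proof of (c).* Let $\xi$ range over the infinitesimal rotations about $\bar q^*$ in the coordinate planes. The sums of $\xi^\top\mathcal L\xi$ and of $\|\xi\|^2$ are $d-1$ times the numerator and the denominator of $\lambda_{\rm rot}$. So one of these rotations satisfies $\xi^\top\mathcal L\xi\le\lambda_{\rm rot}\|\xi\|^2$. It is orthogonal to $\mathcal T$.

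Restrict the quadratic forms of $\mathcal L$ and $A$ to $\ker R_*$. The resulting pencil has the eigenvalue $0$ with multiplicity $d$. By the min–max principle on $\mathcal T+\mathbb R\xi$, its next eigenvalue satisfies
$$0<\lambda\le\lambda_{\rm rot}/a_{\min}<r_\nu .$$
Hence $-\lambda\in\mathcal B_\nu$.

For a corresponding eigenvector $\xi'\in\ker R_*$, the vector $(\mathcal L-\lambda A)\xi'$ lies in the range of $R_*^\top$. Thus $D(0,-\lambda)=0$. By (8), $D(0,\cdot)$ is not identically zero. Hurwitz's theorem gives zeros of $D(\mathrm i\omega,\cdot)$ tending to $-\lambda$ as $\omega\downarrow0$. For small $\omega$ they lie in $\Gamma\cap\mathcal B_\nu$. ∎

Above $\nu=5/2$, weak drag no longer helps. This does not depend on the Matérn form of the kernel.

**Theorem 4.** Suppose that $\int|u|^{2m-1}\Phi(u)\,du<\infty$ for some real $m>3$. Then the kernel is unsafe for every framework and drag satisfying Assumptions 1 and 2.

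**Remark 4.** The hypothesis says that the GP has more than $5/2$ mean-square derivatives. It covers Matérn kernels with $\nu>5/2$, the squared exponential, and every kernel in Assumption 3 for which $\kappa(|\cdot|)$ is $C^6$. By Theorem 3(b), the bound $m>3$ cannot be replaced by any smaller threshold.

*Proof.* Since $m>3$, we can choose $\psi_0\in(0,\pi/2)$ and $\theta_1$ with
$$\pi+\psi_0<\theta_1<m\psi_0 .$$
We will find a zero of $D(s,S(s))$ on the ray $s=te^{\mathrm i\psi_0}$.

*Step 1: the flock.* By (1), $sZ(s)^{-1}A\to PA$ as $t\to0$. The matrix $PA$ has a positive eigenvalue. Let $a(t)$ be a continuous eigenvalue branch of $sZ(s)^{-1}A$ that tends to it, and put $z(t)=-s/a(t)$. Then $D(s,z(t))=0$, $z(t)\to0$ and $\arg z(t)\to\pi+\psi_0$.

Fix $t_1>0$ such that $0<\arg z(t)<\theta_1$ on $(0,t_1]$ and $r_1=|z(t_1)|<1$.

*Step 2: the filter.* We show that, for large $\gamma$, the phase of $S_\gamma$ along the ray exceeds $\theta_1$ before its modulus exceeds $r_1$.

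At each point of the closed ray, $|S_\gamma|$ decreases to zero as $\gamma\to\infty$. By Dini's theorem, $|S_\gamma(t'e^{\mathrm i\psi_0})|<r_1$ for $0\le t'\le1$ once $\gamma$ is large. Since $S_\gamma\to1$ at infinity, there is a first $T>1$ at which this modulus equals $r_1$. Formula (4) gives
$$2\pi T\cos\psi_0\,\log(1/r_1)\le\int_{\mathbb R}\log(1+\gamma\Phi)\,du\le C\gamma^{1/(2m)}\log\gamma .$$
For the last inequality, split the integral at $|u|=\gamma^{1/(2m)}$. Inside, use that $\Phi$ is bounded. Outside, use $\log(1+\gamma\Phi)\le\gamma\Phi$ and the moment assumption. Consequently, as $\gamma\to\infty$,
$$\log T\le\Big(\frac1{2m}+o(1)\Big)\log\gamma .\tag{14}$$

Integrate $\log S_\gamma(s)\,ds/s$ around the sector $1\le|s|\le T$, $0\le\arg s\le\psi_0$. Since $\log S_\gamma$ is real on the real axis, taking imaginary parts gives
$$\int_1^T\operatorname{Im}\log S_\gamma(t'e^{\mathrm i\psi_0})\,\frac{dt'}{t'}=\int_0^{\psi_0}\Big(\log|S_\gamma(Te^{\mathrm i\psi})|-\log|S_\gamma(e^{\mathrm i\psi})|\Big)d\psi.\tag{15}$$

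The function $-\log|S_\gamma|$ is positive and harmonic, and it equals $\log(1/r_1)$ at $Te^{\mathrm i\psi_0}$. By Harnack's inequality, the first term on the right of (15) is bounded independently of $\gamma$.

The density $\Phi$ is analytic and nonzero, so it is positive almost everywhere. Dominated convergence in the Poisson integral shows that $-\log|S_\gamma(e^{\mathrm i\psi})|/\log\gamma\to1/2$ boundedly.

Thus (15) equals $(\psi_0/2+o(1))\log\gamma$. By (14), the average phase on $[1,T]$ with respect to $dt'/t'$ is at least $m\psi_0-o(1)$. We can therefore fix $\gamma$ and $t_2\le T$ with $\operatorname{Im}\log S_\gamma(t_2e^{\mathrm i\psi_0})>\theta_1$.

*Step 3: matching the time scales.* For small $t_3>0$, consider
$$(t,t')\mapsto\log z(t)-\log S_\gamma(t'e^{\mathrm i\psi_0})\qquad\text{on }[t_3,t_1]\times[0,t_2].$$
Its real part is negative at $t=t_3$ and nonnegative at $t=t_1$. Its imaginary part is positive at $t'=0$ and negative at $t'=t_2$. By the Poincaré–Miranda theorem it has a zero, necessarily with $t'>0$.

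With $\tau=t'/t$, we get $S(te^{\mathrm i\psi_0})=z(t)$. So $D(s,S(s))$ has a zero in the open right half-plane, and Remark 2 applies. ∎

**Remark 5.** The error $x$ includes the deviation of the common velocity from $v^*$. A growing mode of the linear part of (6) can be a pure translation only if all $A_i$ share an eigenvector with the same eigenvalue. Otherwise the mode also has nonzero velocity disagreement.

## V. Examples

In the following computations, $A=aI$.

### A. Three Agents in the Plane and Four in Space

For a triangle or a tetrahedron, $\mathcal L=n(I-P)$ commutes with $H$. Away from $s=0$, the characteristic equation splits into three kinds of factors. Below, $\varkappa$ is a positive eigenvalue of $H$.

| Mode | Factor | Part of $\Gamma$ | Meets $\mathcal B_\nu$ for some $a$ iff |
|---|---|---|---|
| Deformation | $s+n+\varkappa/s+aS$ | $\operatorname{Re}z=-n/a$ | $\nu>1/2$ |
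| Rotation | $s+n+aS$ | $\operatorname{Re}z=-n/a,\ \operatorname{Im}z<0$ | $\nu>3/2$ |
| Translation | $s+aS$ | $\operatorname{Re}z=0,\ \operatorname{Im}z<0$ | $\nu>5/2$ |

The last column follows from Lemma 3(i). The three customary Matérn orders are thus the thresholds for the three kinds of motion.

For $1/2<\nu\le5/2$, the kernel is safe exactly when $a\le n/b_\nu$. For the triangle, the critical drag is $6(1+\sqrt2)$ at $\nu=3/2$ and about $5.82$ at $\nu=5/2$. For the tetrahedron, the values are $8(1+\sqrt2)$ and about $7.75$.

For an explicit instability, take an equilateral triangle of side $5$, whose dilation mode has $\varkappa=150$. Let $a=60$, $\kappa(r)=(1+r)e^{-r}$, $\tau=1$ and $\gamma=9900$. Then $\Phi=4/(1+u^2)^2$ and
$$S(s)=\frac{(s+1)^2}{s^2+20s+199}.$$
The mode has the stable polynomial $s^2+63s+150$ without learning, and the stable polynomial $s^2+3s+150$ with exact cancellation. With the GP, its polynomial is
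$$s^4+83s^3+529s^2+3657s+29850,$$
which has roots near $0.60\pm7.16\,\mathrm i$.

### B. A Long Flock in the Plane

Consider the strip of unit equilateral triangles with $q_i^*=(i/2,\,(-1)^i\sqrt3/4)$ and edges $(i,i+1)$, $(i,i+2)$. The graph contains a spanning path, so $\lambda_2\ge4/n^2$. Also,
$$\lambda_{\rm rot}\le\frac{48(2n-3)}{n(n^2-1)}\le\frac{96}{n^2}.$$
By Theorem 3, the Matérn-$5/2$ kernel is safe for $a\le7/n^2$ and unsafe for $a>288/n^2$. Any fixed drag therefore makes it unsafe in a sufficiently long strip. The Matérn-$1/2$ kernel is safe for every $n$ and $a$.

## VI. Conclusions

With exact data and fast sampling, a GP carried by a cruising flock leaves a residual drag whose phase is shifted. For a Matérn kernel, the supremum of this shift is $(2\nu+1)\pi/4$. The exact range of gains and phases gives a necessary and sufficient test for local stability under all hyperparameters. Smoothness $1/2$ is the largest that tolerates every drag, and $5/2$ is the largest that tolerates any.

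The instabilities found here are local, and we do not estimate the amplitude that they eventually reach. They are therefore compatible with ultimate error bounds. Noisy measurements, slow sampling and position-dependent forces are not covered.

## References

[1] M. Gamonal, T. Beckers, G. J. Pappas, and L. J. Colombo, "Learning rigidity-based flocking control with Gaussian processes," arXiv:2112.07779, 2021.

[2] M. Deghat, B. D. O. Anderson, and Z. Lin, "Combined flocking and distance-based shape control of multi-agent formations," *IEEE Trans. Automatic Control*, vol. 61, pp. 1824–1837, 2016.

[3] Z. Sun and B. D. O. Anderson, "Rigid formation control systems modelled by double integrators: System dynamics and convergence analysis," in *Australian Control Conference*, 2015, pp. 241–246.

[4] T. Beckers, S. Hirche, and L. Colombo, "Safe online learning-based formation control of multi-agent systems with Gaussian processes," arXiv:2104.00130, 2021.

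[5] Z. Yang, S. Sosnowski, Q. Liu, J. Jiao, A. Lederer, and S. Hirche, "Distributed learning consensus control for unknown nonlinear multi-agent systems based on Gaussian processes," arXiv:2103.15929, 2021.

[6] X. Dai, Z. Yang, M. Xu, F. Liu, G. Hattab, and S. Hirche, "Decentralized event-triggered online learning for safe consensus of multi-agent systems with Gaussian process regression," arXiv:2402.03174, 2024.

[7] J. Hartikainen and S. Särkkä, "Kalman filtering and smoothing solutions to temporal Gaussian process regression models," in *IEEE Workshop on Machine Learning for Signal Processing*, 2010.

[8] M. C. Yovits and J. L. Jackson, "Linear filter optimization with game theory considerations," *IRE National Convention Record*, part 4, 1955.

[9] S. Särkkä, M. A. Álvarez, and N. D. Lawrence, "Gaussian process latent force models for learning and stochastic control of physical systems," arXiv:1709.05409, 2017.

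[10] H. Shim and N. H. Jo, "An almost necessary and sufficient condition for robust stability of closed-loop systems with disturbance observer," *Automatica*, vol. 45, pp. 296–299, 2009.

[11] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[12] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.

[13] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *International Journal of Control*, vol. 48, pp. 65–88, 1988.

[14] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[15] I. Gelfand, D. Raikov, and G. Shilov, *Commutative Normed Rings*. Chelsea, 1964.

[16] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Communications in Mathematical Physics*, vol. 34, pp. 251–270, 1973.

[17] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.
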